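# The Price of Shared States in Post-Training: A Sharp Law for Retaining the K Best Reasoning Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training tends to forget rare chains of thought (CoTs), and exploration is meant to keep them available. Bu et al. (2025) analyze this in a layered Markov chain where CoTs share states and likelier CoTs are more often correct. We ask whether any policy in this model, however trained, can retain the $K$ best CoTs. Without shared states, each can be given probability $1/K$. With shared states, we prove that the largest probability that can always be guaranteed is $2^{-(1+o(1))\sqrt{2K}}$, including the constant in the exponent. If the target CoTs are those with at most $B$ hard steps, the answer is $K^{-\Theta(\log B)}$ over a wide range of $B$. Rejecting well-learned CoTs, at the right threshold, reaches the optimum of every instance within a factor of two. When all CoTs to the answer are valid and only average success matters, $O(K^2\log^2K)$ samples match the best list of $K$ CoTs up to a constant factor, and $\Omega(K^{1.15})$ can be necessary.

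## 1 Introduction

Reinforcement learning with verifiable rewards often improves single-sample accuracy while reducing the range of problems solved with many samples (Yue et al., 2025). Building on Kim et al. (2025), Bu et al. (2025) explain this with a Tree-structured Markov Chain (TMC), in which training squeezes out rare CoTs. Their first remedy, `RL-rej`, discards CoTs that are already probable. For a task with $\Theta(M)$ valid CoTs, their Corollary 3.3 states that each hard one eventually has probability about $1/M$ or more.

This presupposes that the model can represent such a distribution. Three features of the TMC bear on whether it can.

**Feature 1: Training reweights edges.** The policy sees only the current state.

**Feature 2: CoTs share states.** Despite its name, a TMC allows paths to meet again. Where two CoTs cross, the policy cannot tell which of them it is following.

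**Feature 3: Likelihood ranks the CoTs.** A valid CoT is correct with probability proportional to its base likelihood. The CoTs most worth keeping are therefore selected by a Markov chain on the same graph.

Features 1 and 2 make retention costly, while Feature 3 restricts how the best CoTs can cross. This leads to our question:

*How many samples does the best reweighting of the edges need in order to produce each of the $K$ best CoTs?*

It is not evident that this number is bounded in terms of $K$ alone. We determine its worst case:

*It is $2^{(1+o(1))\sqrt{2K}}$, over chains of arbitrary depth and width.*

**Our Contributions.**

- Sec. 2 defines the retention cost of a set of CoTs.
- Sec. 3 proves the sharp law, and matching bounds for CoTs with a bounded number of hard steps. It also shows that rejection attains the optimum within a factor of two.
- Sec. 4 treats average pass rate when every CoT to the answer is valid. The required number of samples is then polynomial in $K$, but superlinear.

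App. A discusses earlier work, and Apps. B–E contain the proofs.

**Remark on Scope.** The lower bounds concern policies whose state does not record the route taken. They do not apply to a language model that conditions on its entire transcript.

## 2 Retention in Tree-structured Reasoning

### 2.1 CoTs and Correctness

A TMC has finite layers $S_1,\dots,S_L$ and a transition kernel $P$ from each layer to the next. Fix a question $q\in S_1$ and an answer $a\in S_L$. A **CoT** is a path $o$ from $q$ to $a$ with $P(o)=\prod_{e\in o}P(e)>0$.

A task declares a nonempty set of CoTs **valid**. As in Bu et al., on a random instance each valid CoT is **correct** independently with probability

$$p(o)=P(o)\Big/\sum_{o'\text{ valid}}P(o').$$

We do not impose their size conventions for easy and hard transitions. Throughout, $\log$ has base 2, $e$ denotes an edge, and $\mathrm e$ is Euler's number.

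### 2.2 Policies and Retention Cost

A **Markov policy** $\pi$ is any transition kernel on the same layers, and $\pi(o)=\prod_{e\in o}\pi(e)$. This class contains every finetuning of the softmax model of Bu et al. It also contains step-wise sampling guided by a reward that depends only on the state.

**Definition 2.1 (Retention cost).** For a nonempty set $A$ of CoTs, let

$$\operatorname{Ret}(A)=\min_{\pi\text{ Markov}}\ \max_{o\in A}\frac1{\pi(o)}.$$

A **top-$K$ set** is a set of size $K$ of the form $\{o:P(o)\ge\tau\}$. Let $\operatorname{Ret}^*(K)$ be the supremum of $\operatorname{Ret}(A)$ over all TMCs and all top-$K$ sets.

Thus $\operatorname{Ret}(A)$ is the optimal worst-case expected number of samples for an instance that only one member of $A$ solves. If CoTs never meet again before the answer, then $\operatorname{Ret}(A)=|A|$. For arbitrary sets there is no bound in terms of $|A|$: two CoTs that separate $k$ times already cost $2^k$.

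We write $\operatorname{Pass}_N(\pi)$ for the probability that $N$ independent samples from $\pi$ include a correct CoT for a random instance.

## 3 Retaining the Best CoTs by Finetuning: Challenge and Solution

**Theorem 3.1 (Sharp retention law).** For $K\ge2$,

$$\sqrt{2K}-3\ \le\ \log\operatorname{Ret}^*(K)\ \le\ \sqrt{2K}+O\big(K^{3/8}\log^2K\big).$$

The implied constant is absolute. The lower bound uses a TMC of depth $O(\sqrt K)$.

***Sketch of Proof.*** Both bounds are explained by the following duality.

**Proposition 3.2 (Retention is a maximum entropy).** For a distribution $\nu$ on $A$, let $f(e)$ and $f(v)$ be the probabilities that $o\sim\nu$ uses the edge $e$ and the state $v$. Then

$$\log\operatorname{Ret}(A)=\max_\nu\sum_{e=(v,v')}f(e)\log\frac{f(v)}{f(e)}.$$

For the lower bound, we arrange $T$ pairwise crossing CoTs inside a top set of size $T(T+1)/2$. For the upper bound, a top-$K$ set has at most $K$ branching states. Cauchy–Schwarz bounds the entropy by $2\sqrt{Ks}$, where $s$ counts the expected separations between two independent CoTs. After removing terms of lower order, only separations between the beginning of the first CoT and the end of the second remain. These have expected number at most $\frac12+o(1)$.

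The obstruction also changes how success grows with the number of samples.

**Corollary 3.3 (Logarithmic scaling for every policy).** For $K=T(T+1)/2$, there is a task whose valid CoTs form a top-$K$ set and for which every Markov policy satisfies

$$\operatorname{Pass}_N(\pi)\le\frac{3(\log N+3)}{\sqrt K}\qquad\text{for all }N\ge1.$$

A sampler with memory that draws uniformly from the valid CoTs has $\operatorname{Pass}_K\ge1/3$.

In particular, a guarantee of probability about $1/M$ for each of $\Theta(M)$ valid CoTs needs an assumption on how they overlap, whatever the training algorithm.

**A Bounded Number of Hard Steps.** The construction above uses many scales of log-likelihood. Suppose instead that edges on CoTs have only two probabilities, one for easy steps and one for hard steps. A top set then consists of the CoTs with at most $B$ hard steps. We allow general nonnegative integer costs, which also covers a token budget.

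**Theorem 3.4 (Retention under a budget).** Give each edge a nonnegative integer cost. Let $A$ be the set of CoTs of total cost at most an integer $B$, and let $|A|=K\ge2$. Then

$$\operatorname{Ret}(A)\le 2K^{1+24\ln(B+1)}.$$

Conversely, for all large $K$ and all integers $B$ with $\log^2K\le B\le2^{K^{1/8}}$, some such set has $\operatorname{Ret}(A)\ge K^{\Omega(\log B)}$. This holds even with costs in $\{0,1\}$.

***Sketch of Proof.*** We charge each edge according to the fraction of the locally available budget that it consumes, and sample from the resulting Gibbs distribution. The lower bound uses the crossing construction with slowly growing costs.

**Solution: Rejection at a Feasible Threshold.** Give each edge of positive base probability a softmax logit, initialized at the base model. Consider `RL-rej` with a likelihood update and threshold $\vartheta$. Each round samples an instance and a trajectory $o\sim\pi_\theta$. If $o$ is correct and $\pi_\theta(o)<\vartheta$, set $\theta\leftarrow\theta+\eta\nabla\ln\pi_\theta(o)$. Otherwise discard the sample.

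**Proposition 3.5 (Rejection is optimal within a factor of two).** Let $A$ be the valid set, $0<\vartheta\le1/(2\operatorname{Ret}(A))$ and $0<\eta\le1/(4L)$. Then only finitely many updates occur. Almost surely, the final policy gives every member of $A$ probability at least $\vartheta$.

## 4 Average Pass Rate under Inference-Scaling: Challenge and Solution

Now let every CoT be valid, as in the simulations of Bu et al. A policy may then abandon the best CoTs and use less likely ones instead. Let $\operatorname{Top}_K$ be the sum of the $K$ largest values of $p$. No list of $K$ CoTs succeeds with probability above $\operatorname{Top}_K$. Drawing $K$ uniform samples from the best list succeeds with probability at least $\operatorname{Top}_K/3$ (Lemma E.2).

**Theorem 4.1 (A polynomial loss remains).** For every $K=14^h$ with $h\ge1$, there is a TMC with all CoTs valid such that every Markov policy and every $N\le K^{1.15}$ satisfy

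$$\operatorname{Pass}_N(\pi)\le2\operatorname{Top}_K\Big(K^{-0.05}+\sqrt{N/K^{1.15}}\Big).$$

***Sketch of Proof.*** In a recursive graph, the useful CoTs enter exactly one of two consecutive blocks at each level. A Markov policy must make the two decisions independently, so it loses a constant factor per level.

**Solution: Squared Sampling from a Hub.** Prune the graph and follow the likeliest route to one chosen state. From there, sample a continuation with probability proportional to the square of its base likelihood. This is a Markov policy.

**Theorem 4.2 (Nearly quadratic sampling suffices).** For every TMC with all CoTs valid, every $K\ge1$ and every $N\ge2$, some policy of this form satisfies

$$\operatorname{Pass}_N(\pi)\ge\operatorname{Top}_K\cdot\min\Big\{\frac16,\ \frac{\sqrt N}{66K\ln(22NK^3)}\Big\}.$$

Hence $N=O(K^2\log^2K)$ samples give $\operatorname{Top}_K/6$, and $N=K$ samples lose a factor of at most $O(\sqrt K\log K)$.

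## 5 A Worked Example

For the construction in Corollary 3.3, App. C.1 shows that $\operatorname{Ret}(A)=T2^{T-1}$ exactly. The table gives the expected number of samples needed for the worst valid CoT.

| Depth $L$ | $K$ | Sampler with memory | Best Markov policy |
|---|---|---|---|
| 11 | 15 | 15 | 80 |
| 21 | 55 | 55 | 5,120 |
| 41 | 210 | 210 | 10,485,760 |

## 6 Conclusion, Limitations, and Future Work

On shared reasoning states, some loss of rare CoTs is forced by the policy class and cannot be repaired by exploration. We determined its worst-case size for the $K$ best CoTs, and its order in the exponent under a budget on hard steps.

The average-case exponent is not determined: it lies between $1.15$ and $2$. Theorem 4.1 is a relative bound, and $\operatorname{Top}_K$ is very small in its example. Proposition 3.5 does not bound the number of rollouts. It would also be useful to know how quickly the retention cost falls when the policy has a few bits of memory.

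## A Additional Related Work

**Markov and History-Dependent Policies.** Markov policies reproduce the one-step marginals of any policy (Derman and Strauch, 1966), so they suffice for additive rewards. Mutti et al. (2022) show that they can be suboptimal for the state entropy of a single trajectory. Da Silva et al. (2026) separate Markov from path-dependent samplers within restricted parametric families. Our lower bounds hold for unrestricted tabular policies, with a target that is itself selected by a Markov chain. Yuan and Xie (2026) advocate Markov states for post-training, and our results quantify a cost of that design.

**Randomized Guessing.** Independent guesses can attain the guessing exponents of the optimal list (Salamatian et al., 2019; Merhav and Cohen, 2018). Merhav (2019) studies guesses produced by finite-state machines. These are asymptotic results in the sequence length. Our bounds depend on the list size and are uniform over chains. We know of no earlier bound on $\operatorname{Ret}^*(K)$.

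**Borrowed Techniques.** Sidetracks come from Eppstein (1998). Counting separations between pairs of paths resembles the branching-event method of Coppersmith and Elkin (2006). Proposition 3.5 uses the perceptron argument of Novikoff (1962). Karan and Du (2025) sample from powers of the base likelihood. Theorem 4.2 adds pruning and a hub to obtain a worst-case guarantee.

## B Details and Proofs of the Retention Upper Bound

### B.1 Proof of Proposition 3.2

The function $\mathbb E_{o\sim\nu}[-\log\pi(o)]$ is continuous and convex on the convex set of strictly positive policies. It is linear on the compact simplex of distributions $\nu$. The minimax theorem (Sion, 1958) therefore allows $\inf_\pi$ and $\max_\nu$ to be exchanged. For fixed $\nu$ the function equals $-\sum_ef(e)\log\pi(e)$. By Gibbs' inequality, its infimum is its value at $\pi(v,v')=f(v,v')/f(v)$. ∎

### B.2 The Structure of a Top Set

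Let $A$ be a top-$K$ set, and call its members **good**. Give each edge the cost $-\ln P(e)$. Perturb these costs slightly, so that $A$ remains the set of the $K$ cheapest CoTs and distinct paths have distinct costs. Then:

> (★) A CoT that costs no more than some good CoT is good.

Delete all edges and states that lie on no good CoT. By (★), cheapest paths from $q$ to the remaining states, and from them to $a$, survive.

The **default out-edge** of $v$ is the first edge of the cheapest path from $v$ to $a$. The other edges leaving $v$ are **out-sidetracks**. Define default in-edges and **in-sidetracks** symmetrically, using cheapest paths from $q$.

Every out-sidetrack is the last out-sidetrack of a good CoT: follow a good CoT through it, and then take default edges. So there are at most $K$ out-sidetracks, and likewise at most $K$ in-sidetracks.

Two CoTs **split** at a common state if they leave it by different edges. They **merge** there if they enter it by different edges. Each split opens a *bubble* with two arms, which closes at the next common state.

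**Lemma B.1.** Two good CoTs have at most $\ell:=1+\log K$ splits, and equally many merges.

*Proof.* With $k\ge1$ bubbles, choosing one arm in each gives $2^k$ CoTs. Complementary choices have the same total cost as the original pair. By (★), at least one CoT in each complementary pair is good. Hence $2^{k-1}\le K$. ∎

For a state $v$ on a good CoT $o$, define two ranks:

- $r(o,v)$ is the number of paths from $q$ to $v$ that cost no more than the prefix of $o$.
- $s(o,v)$ is the number of paths from $v$ to $a$ that cost no more than the suffix of $o$.

Appending the next edge of $o$ shows that $r$ is nondecreasing along $o$. It increases strictly across an in-sidetrack, because the cheapest path to the new state is an additional prefix. Symmetrically, $s$ is nonincreasing and decreases strictly across an out-sidetrack.

Fix an integer $R\ge1$. An edge $(v,v')$ of $o$ is

- **late** if $s(o,v')\le R$;
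- **early** if it is not late and $r(o,v)\le R$;
- **middle** otherwise.

So $o$ consists of an early, a middle and a late segment, in that order. Some of these may be empty.

**Lemma B.2.** A good CoT has at most $R$ early in-sidetracks and at most $R$ late out-sidetracks. At most $K/R$ out-sidetracks, and at most $K/R$ in-sidetracks, are middle edges of any good CoT.

*Proof.* At the tail of the last early edge, $r\le R$. So at most $R-1$ in-sidetracks precede that edge. The claim for late edges is symmetric.

Suppose an out-sidetrack $e=(v,v')$ is a middle edge of $o$. More than $R$ prefixes to $v$ cost no more than that of $o$. Extend each by $e$ and then by default edges. This gives more than $R$ good CoTs whose last out-sidetrack is $e$. These families are disjoint for different $e$. The claim for in-sidetracks is symmetric. ∎

A split of an ordered pair $(o,o')$ is **special** if $o$ leaves it by an early edge and $o'$ by a late edge.

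**Lemma B.3.**

(i) At most one of $(o,o')$ and $(o',o)$ has a special split.

(ii) There are sets of states $X(o)$ and $Y(o')$, each of size at most $R$ and depending only on the indicated CoT, whose union contains every special split of $(o,o')$ except possibly the last.

*Proof.* (i) Suppose $o$ is early and $o'$ is late at some step. Then $o$ is early at all previous steps, and $o'$ is late at all subsequent steps. So there is no step where $o'$ is early and $o$ is late.

(ii) Let $y$ be the tail of the last early edge of $o$. Fewer than $R$ paths from $q$ to $y$ are cheaper than the prefix of $o$. Let $X(o)$ consist of the states where they first leave $o$.

Let $(z,z')$ be the first late edge of $o'$. Fewer than $R$ paths from $z'$ to $a$ are cheaper than the suffix of $o'$. Let $Y(o')$ consist of $z$ and the states where these paths first leave $o'$. If the relevant segment is empty, take the empty set.

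Let $v$ be a special split followed by another special split. The bubble opened at $v$ then closes no later than $y$. If the arm of $o$ is the costlier one, replacing it gives a cheaper prefix to $y$, so $v\in X(o)$. Otherwise the arm of $o'$ is costlier. Then either $v=z$, or replacing that arm gives a cheaper suffix from $z'$. In both cases $v\in Y(o')$. ∎

### B.3 Proof of the Upper Bound in Theorem 3.1

We use the functions $\Phi$, $\phi$ and $\psi$ of Lemma E.3. For nonnegative edge masses $g$, let

$$H^+(g)=\sum_v\Phi\big(g\text{ on edges leaving }v\big),\qquad H^-(g)=\sum_v\Phi\big(g\text{ on edges entering }v\big).$$

Fix $\nu$. By Proposition 3.2, it suffices to bound $H^+(f)$.

Write $f=f_E+f_M+f_L$, according to whether the edge is used as an early, middle or late edge. Put $g=f_E+f_M$. At a state $v$, define:

- $\alpha_v^E$ and $\alpha_v^M$, the masses of $f_E$ and $f_M$ on its out-sidetracks, with sum $\alpha_v$;
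- $\beta_v$ and $\gamma_v$, the masses of $g$ and $f_L$ on its default out-edge.

First remove the mass of $f_L$ on out-sidetracks, using Lemma E.3(c). By E.3(a) and (b), the vector that remains at $v$ has entropy

$$\Phi(g\text{ on out-sidetracks of }v)+\phi(\alpha_v,\beta_v+\gamma_v)\le\Phi(g\text{ on edges leaving }v)+\phi(\alpha_v,\gamma_v).$$

Summing over $v$ and using subadditivity once more gives

$$H^+(f)\le\underbrace{\sum_{e\text{ out-sidetrack}}\psi(f_L(e))}_{\rm I}+\underbrace{H^+(g)}_{\rm II}+\underbrace{\sum_v\phi(\alpha^M_v,\gamma_v)}_{\rm III}+\underbrace{\sum_v\phi(\alpha^E_v,\gamma_v)}_{\rm IV}.$$

Let $o,o'\sim\nu$ be independent. Applying Lemma B.1 to their expected numbers of splits and merges gives

$$\sum_v\alpha_v\gamma_v\le\ell,\qquad\sum_{e=(v,v')}f(e)\big(f(v')-f(e)\big)\le\ell.\tag{1}$$

**Term I.** There are at most $K$ summands, and their arguments sum to at most $R$ by Lemma B.2. Lemma E.3(d) gives ${\rm I}\le R\log K+2$.

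**Term II.** We reverse time. For $v\ne q$, the difference $t_v=g^{\rm in}(v)-g^{\rm out}(v)$ is the probability that the non-late part of $o$ ends at $v$. The function $\chi(t)=t\log(1/t)$ is subadditive and nonnegative on $[0,1]$. Therefore

$$H^+(g)-H^-(g)=-\chi(g^{\rm out}(q))+\sum_{v\ne q}\big[\chi(g^{\rm in}(v))-\chi(g^{\rm out}(v))\big]\le\sum_{v\ne q}\chi(t_v)\le\log K.$$

The last step holds because the endpoint is a function of $o$, which takes at most $K$ values.

In $H^-(g)$, remove the mass of $f_E$ on in-sidetracks. As in Term I, this costs at most $R\log K+2$. By Lemma B.2, at most $K/R$ in-sidetracks still carry mass. Peel them off one at a time using E.3(a). By E.3(b), an edge $e=(v,v')$ contributes at most $2\sqrt{f(e)(f(v')-f(e))}$. Only default in-edges then remain, and they contribute zero. Cauchy–Schwarz and (1) give

$${\rm II}\le(R+1)\log K+2+2\sqrt{K\ell/R}.$$

**Term III.** At most $K/R$ states have $\alpha_v^M>0$. By E.3(b), Cauchy–Schwarz and (1), ${\rm III}\le2\sqrt{K\ell/R}$.

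**Term IV.** At most $K$ states have $\alpha^E_v>0$. Fix $\varepsilon>0$. Call such a state *light* if $\max(\alpha_v^E,\gamma_v)\le\varepsilon$, and *heavy* otherwise.

At a heavy state, $\min(\alpha_v^E,\gamma_v)\le\alpha_v^E\gamma_v/\varepsilon$. By (1), these minima sum to at most $\ell/\varepsilon$. By E.3(c) and (d), heavy states contribute at most $(\ell/\varepsilon)\log K+2$.

The sum $\sum_{v\text{ light}}\alpha_v^E\gamma_v$ is the expected number of light states at which $o$ takes an early out-sidetrack and $o'$ takes a late default edge. Each such state is a special split. Lemma B.3(ii) leaves three possibilities.

- It is the last special split. By B.3(i) and symmetry, a special split exists with probability at most $1/2$.
- It lies in $X(o)$. Given $o$, each light state $v\in X(o)$ is counted with probability at most $\gamma_v\le\varepsilon$.
- It lies in $Y(o')$. Given $o'$, each light state $v\in Y(o')$ is counted with probability at most $\alpha_v^E\le\varepsilon$.

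So the sum is at most $\frac12+2R\varepsilon$. By E.3(b) and Cauchy–Schwarz, light states contribute at most

$$2\sqrt{K\big(\tfrac12+2R\varepsilon\big)}\le\sqrt{2K}\,(1+2R\varepsilon).$$

Take $R=\lceil K^{1/4}\rceil$ and $\varepsilon=K^{-3/8}$. The four terms then sum to at most $\sqrt{2K}+O(K^{3/8}\log^2K)$. ∎

## C Details and Proofs of the Remaining Finetuning Results

### C.1 The Crossing Grid

Fix $T$ and positive integers $c_1\le c_2\le\cdots$. Put $\Sigma(d)=c_1+\dots+c_d$ and $B_0=\Sigma(T-1)$.

For $1\le i\le j\le T$, create a state $(i,j)$ in layer $i+j$, and call $j-i$ its **height**. Place $q$ in layer 1 and $a$ in layer $2T+1$. There are four kinds of connection:

- an entry route from $q$ to $(1,j)$, of cost $B_0-\Sigma(j-1)$;
- a **descent** $(i,j)\to(i+1,j)$ for $i<j$, of cost $c_{j-i}$;
- a free **ascent** $(i,j)\to(i,j+1)$ for $j<T$;
- a free exit route from $(i,T)$ to $a$.

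Entry and exit routes use private intermediate states. Let $A$ be the set of CoTs of cost at most $B_0$. Lemma E.1, with edge weights $2^{-\text{cost}/2^T}$, realizes $A$ as a top set.

By induction, a prefix that ends at height $d$ has cost

$$B_0-\Sigma(d)+\sum_{\text{ascents in the prefix}}c_{\text{height reached}}.\tag{2}$$

The **hook** $o^{ij}$ enters at $(1,j)$, descends to $(i,j)$, ascends to $(i,T)$ and exits. By (2), every hook belongs to $A$.

Consider hooks $o^{ij}$ and $o^{i'j'}$ on the same *diagonal*, meaning $j-i=j'-i'$, with $i<i'$. They leave the state $(i,j')$ by different edges. Under any Markov policy, the probabilities of these two edges have product at most $1/4$. Different pairs on a diagonal give different states. So any $t$ hooks on one diagonal have probabilities with product at most $4^{-\binom t2}$. Consequently,

$$\text{the }t\text{-th most probable hook on a diagonal has probability at most }2^{1-t}.\tag{3}$$

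The main diagonal has $T$ hooks, so $\operatorname{Ret}(A)\ge2^{T-1}$.

**Proof of the lower bound in Theorem 3.1.** Take $c_d=2^d$. A CoT that is not a hook contains an ascent to some height $d$ followed immediately by a descent. By (2), its cost is at least $B_0-\Sigma(d-1)+c_d=B_0+2$. Thus $A$ consists exactly of the $T(T+1)/2$ hooks.

For general $K$, take the largest $T$ with $T(T+1)/2\le K$, so that $T>\sqrt{2K}-3/2$. Add internally disjoint CoTs of cost $B_0$ until $|A|=K$. Then $\log\operatorname{Ret}(A)\ge T-1\ge\sqrt{2K}-3$. ∎

**The exact value in Sec. 5.** The main-diagonal hooks use distinct entry routes, whose probabilities have product at most $T^{-T}$. This improves the bound to $\operatorname{Ret}(A)\ge T2^{T-1}$. Choosing uniformly among the connections at every state attains it, since each hook makes at most $T-1$ binary choices.

**Proof of Corollary 3.3.** Take $c_d=2^d$ and declare the hooks valid. Their costs lie in $[0,2^T)$, so their likelihoods differ by at most a factor of two. Hence $p(o)\le2/K$. There are $T\le\sqrt{2K}$ diagonals. Lemma E.2 and (3) give

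$$\operatorname{Pass}_N(\pi)\le\frac{2T}K\sum_{t\ge1}\min\{1,N2^{1-t}\}\le\frac{2\sqrt2\,(\log N+3)}{\sqrt K}.$$

The claim about uniform sampling also follows from Lemma E.2. ∎

### C.2 Proof of Theorem 3.4

**Lower bound.** Use the grid with $T=nm$ and $c_d=2^{\lceil d/n\rceil}$. Then $\Sigma(d)\le2nc_{d+1}$ and $B_0\le2n2^m$. We show that $|A|\le T^2\mathrm e^{18n}$.

On a CoT in $A$, choose a grid state of minimum height $d$. There are at most $T^2$ possibilities for this state. Let the subsequent descents start at heights $d+y_1,\dots,d+y_k$, where each $y_i\ge1$. This list determines the suffix.

By (2), these descents cost at most $\Sigma(d)$ in total. Also

$$c_{d+y}\ge c_{d+1}2^{\lfloor(y-1)/n\rfloor}\ge c_{d+1}\lceil y/n\rceil.$$

Hence $k\le2n$ and $\sum_i y_i\le2n^2$. Since $y_{i+1}\ge y_i-1$, the numbers $y_i+2i$ increase strictly. They form a set of positive integers with sum at most $8n^2$, and this set determines the list. The number of such sets is at most

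$$\mathrm e^{8n}\prod_{z\ge1}\big(1+\mathrm e^{-z/n}\big)\le\mathrm e^{9n}.$$

The prefix is determined by the heights reached by its ascents. By (2), the corresponding values of $c$ also sum to at most $\Sigma(d)$. Reading the prefix backward, the same count applies. This proves the bound on $|A|$.

Take $n=\lfloor(\ln K)/36\rfloor$ and $m=\lfloor(\log B)/2\rfloor$. In the stated range, $B_0\le2n\sqrt B\le B$ and $|A|\le K$. Add $B-B_0$ to every entry cost, and pad $A$ to size $K$ with disjoint CoTs of cost $B$. Then $\operatorname{Ret}(A)\ge2^{nm-1}=K^{\Omega(\log B)}$. Subdividing each edge into $B$ edges makes all costs 0 or 1.

**Upper bound.** Let $D(v)$ be the cheapest cost from $v$ to $a$. Replace the cost of $e=(v,v')$ by the *reduced cost* $c(e)+D(v')-D(v)$, and replace $B$ by $B-D(q)$. This preserves $A$ and does not increase $B$. Costs remain nonnegative integers.

Keep only edges on members of $A$, and fix a zero-cost default out-edge at every state other than $a$. As in App. B.2, at most $K$ edges are not default edges.

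Let $\delta(v)$ be the cheapest cost from $q$ to $v$, and put $b(v)=B+1-\delta(v)$. Every retained edge $e=(v,v')$ satisfies

$$1\le b(v)-c(e)\le b(v')\le B+1.$$

At most $K$ paths from $v$ to $a$ cost less than $b(v)$, because each extends to a different member of $A$. Define

$$\tilde c(e)=\ln\frac{b(v)}{b(v)-c(e)}\ \ge\ \frac{c(e)}{b(v)}.$$

Along $o\in A$, let $\rho_t$ be $B+1$ minus the cost spent so far. Then $1\le\rho_t\le b(v_t)$, so

$$\tilde c(o)\le\sum_t\ln(\rho_t/\rho_{t+1})\le\ln(B+1).\tag{4}$$

Now cut an arbitrary CoT of the pruned graph into segments. A segment starting at $v$ is *complete* as soon as its cost reaches $b(v)$. One incomplete segment, possibly empty, remains at the end.

Given its start, the incomplete segment has at most $K$ possibilities. A complete segment has at most $K^2$. Indeed, its last edge is not a default edge, and the preceding part, continued by default edges, costs less than $b(v)$. So at most $K^{2k+1}$ CoTs have $k$ complete segments.

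We claim that such a CoT has $\tilde c(o)\ge k/8$. Consider the potential

$$\Psi=\ln b(\text{current state})+2\tilde c(\text{prefix}).$$

Each edge increases $\Psi$ by at least $\tilde c(e)$. So a complete segment with $\tilde c\ge1/4$ increases it by at least $1/4$.

For a complete segment with $\tilde c<1/4$, let $b^*$ be the largest value of $b$ at the tails of its edges. Its cost is below $b^*/4$. Hence $b$ is below $b^*/4$ at its start and above $3b^*/4$ at its end, and $\Psi$ increases by at least $\ln3$. The total increase is at most $2\tilde c(o)$, because $b(q)=B+1$. This proves the claim.

By Lemma E.1, the law $\pi(o)\propto K^{-24\tilde c(o)}$ is Markov. Its normalizer is at most $\sum_{k\ge0}K^{2k+1}K^{-3k}\le2K$. Together with (4), this proves the upper bound. ∎

### C.3 Proof of Proposition 3.5

Since $\sqrt{\mathrm e}<2$, there are finite logits $\theta^\circ$ with $\pi_{\theta^\circ}(o)\ge\sqrt{\mathrm e}\,\vartheta$ for all $o\in A$.

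The function $\ln\pi_\theta(o)$ is concave in $\theta$, and its gradient $G$ satisfies $\|G\|^2\le2L$. At an update, concavity gives $\langle G,\theta^\circ-\theta\rangle\ge1/2$. So $\|\theta-\theta^\circ\|^2$ falls by at least $\eta-2L\eta^2\ge\eta/2$. The number of updates is therefore bounded.

While some valid CoT has probability below $\vartheta$, each round triggers an update with a positive probability that stays fixed until the next update. Another update then occurs almost surely. Hence the final policy almost surely has no such CoT. ∎

## D Details and Proofs of Average Pass Rate

### D.1 Proof of Theorem 4.1

We build a graph with multiplicative edge weights $u$ and realize it as a TMC by Lemma E.1.

Let $G_0$, a *leaf*, consist of $7^h$ parallel two-edge routes, each of weight $(2/3)^h$. The graph $G_j$ consists of two blocks in series. Each block offers two routes of equal length that rejoin at its end:

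- a bypass of weight 1;
- an edge of weight $1/8$ into a fresh copy of $G_{j-1}$.

We use $G_h$. Entering exactly one of the two copies at each level gives $K=14^h$ CoTs, each of weight $12^{-h}$. Their total weight is $D=(7/6)^h$. By Lemma E.2,

$$\frac{\operatorname{Pass}_N(\pi)}{\operatorname{Top}_K}\le\frac1D\sum_ou(o)\min\{1,N\pi(o)\}.$$

We divide the sum according to the number of leaves visited.

*No leaf.* The total weight of these paths in $G_j$ satisfies $z_0=0$ and $z_j=(1+z_{j-1}/8)^2$. By induction it is at most $2$.

*At least two leaves.* Each such CoT has weight at most $8^{-h}(2/3)^{2h}=18^{-h}$. They contribute at most $N18^{-h}=DN/21^h$.

*Exactly one leaf.* Let $y_j$ and $x_j$ be the suprema, over Markov policies, of $\sum u(o)\sqrt{\pi(o)}$ over paths through $G_j$ with no leaf and with one leaf, respectively. Then $y_0=0$ and $x_0\le(2/3)^h7^{h/2}$.

Suppose $y_{j-1}\le8/7$. If a block's copy is entered with probability $r$, the block's no-leaf sum is at most $\sqrt{1-r}+\sqrt r/7\le\sqrt{50}/7$. Its one-leaf sum is at most $\sqrt r\,x_{j-1}/8$.

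A Markov policy factorizes over the two blocks. Thus $y_j\le50/49\le8/7$, and

$$x_j\le\frac{x_{j-1}}8\max_{r_1,r_2}\Big[\sqrt{r_1(1-r_2)}+\sqrt{r_2(1-r_1)}+\tfrac27\sqrt{r_1r_2}\Big].$$

The bracket is a bilinear form in the unit vectors $(\sqrt{r_i},\sqrt{1-r_i})$, with matrix $\begin{pmatrix}2/7&1\\1&0\end{pmatrix}$. This matrix has norm $(1+\sqrt{50})/7<2/\sqrt3$. Therefore

$$x_h\le12^{-h}(28/3)^{h/2}=D\,21^{-h/2}.$$

Since $\min\{1,t\}\le\sqrt t$, these CoTs contribute at most $D\sqrt{N/21^h}$.

Altogether the ratio is at most $2(6/7)^h+N/21^h+\sqrt{N/21^h}$. The theorem follows from $7/6>14^{0.05}$ and $21>14^{1.15}$. ∎

### D.2 Proof of Theorem 4.2

Let $c\ge0$ be the reduced costs obtained from $-\ln P$ as in App. C.2. Then $u(o):=\mathrm e^{-c(o)}=P(o)/\max_{o'}P(o')$. Let $G\in[1,K]$ be the sum of the $K$ largest values of $u$, and set

$$W=\ln(2K/G),\qquad x=\tfrac12\ln N,\qquad\mu=\mathrm e^{x-W}=\frac{G\sqrt N}{2K}.$$

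The CoTs of cost at most $W$ have total weight at least $G/2$. Keep only their edges. If $\delta(v)$ is the cheapest cost from $q$ to $v$, every retained edge $e$ leaving $v$ satisfies

$$\delta(v)+c(e)\le W.\tag{5}$$

Let $Q_v$ be the law proportional to $\mathrm e^{-2c}$ on retained paths from $v$ to $a$, with normalizer $Z_v$. A zero-cost continuation is retained, so $Z_v\ge1$. By Lemma E.1, all the laws $Q_v$ come from one Markov kernel.

Define

$$V(\pi)=\sum_ou(o)\min\{1,N\pi(o)\}=\mathbb E_{o\sim\pi}\min\{u(o)/\pi(o),\,Nu(o)\}.$$

Lemma E.2 gives $\operatorname{Pass}_N(\pi)\ge\operatorname{Top}_K\,V(\pi)/(3G)$. Since $2x+3W+1\le\ln(22NK^3)$ and $24\mathrm e<66$, it suffices to find $\pi$ with

$$V(\pi)\ge\min\Big\{\frac G2,\ \frac{\mu}{4\mathrm e(2x+3W+1)}\Big\}.\tag{6}$$

**Case 1: $Q_q(c\ge x)<1/2$.** Take $\pi=Q_q$. When $c(o)<x$, we have $u/\pi\ge Z_q$ and $Nu\ge\mathrm e^x\ge\mu$. If $Z_q\ge\mu$, this gives $V\ge\mu/2$.

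If $Z_q<\mu$, each CoT of cost at most $W$ has $N\pi(o)\ge\mu^2/Z_q\ge\mu$. Then $V\ge\frac G2\min\{1,\mu\}\ge\frac12\min\{G,\mu\}$. So (6) holds in both subcases.

**Case 2: $Q_q(c\ge x)\ge1/2$.** Choose $v_0$ with $Q_{v_0}(c\ge x)\ge1/2$ in the latest possible layer. Sample a path $v_0,v_1,\dots$ from $Q_{v_0}$, and let $C_t$ be its remaining cost at time $t$.

By (5), each edge costs at most $W$. Suppose $C_0\ge2x+2W$. Then the cost accumulated after $v_1$ reaches $x$, and at the first time it does so, at least $x$ still remains. By the choice of $v_0$ and the strong Markov property, this has probability at most $1/4$. Hence the event

$$E=\{x\le C_0<2x+2W\}$$

has probability at least $1/4$.

Define the excess

$$y_t=\delta(v_0)+C_0-\big(\delta(v_t)+C_t\big).$$

It starts at zero and is nondecreasing, because $\delta(v_{t+1})\le\delta(v_t)+c(v_t,v_{t+1})$. It depends only on the path up to time $t$. So $\sigma_k=\min\{t:y_t\ge k\}$ is a stopping time. On $E$, the excess stays below $2x+3W$.

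On $E$, let $t$ be the last time with $C_t\ge x$, and let $k=\lfloor y_t\rfloor$. By (5), $\delta(v_t)+C_t<W+x$. Also $\sigma_k\le t$ and $y_t-y_{\sigma_k}<1$. Hence

$$C_{\sigma_k}\ge x,\qquad\delta(v_{\sigma_k})+C_{\sigma_k}<W+x+1.$$

There are at most $2x+3W+1$ possible values of $k$. A union bound and the strong Markov property give a state $v$ with

$$Q_v\big(c\ge x,\ \delta(v)+c<W+x+1\big)\ge\frac1{4(2x+3W+1)}.$$

Let $\pi$ follow a cheapest route to $v$ and then follow $Q_v$. The two phases occupy different layers, so $\pi$ is Markov. On the displayed event,

$$u/\pi=Z_v\mathrm e^{c-\delta(v)}\ge\mu,\qquad Nu=\mathrm e^{2x-\delta(v)-c}\ge\mu/\mathrm e.$$

This proves (6). ∎

## E Auxiliary Lemmas

**Lemma E.1 (Product weights).** Consider a layered graph in which every edge lies on a path from $q$ to $a$. Give the edges positive weights $u$, and put $u(o)=\prod_{e\in o}u(e)$.

(a) Some TMC has exactly these CoTs, with $P(o)\propto u(o)$.

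(b) The law proportional to $u(o)$ is that of a Markov policy.

*Proof.* (a) Set $P(e)=\gamma u(e)$ for a small $\gamma>0$. Send the remaining mass to a separate chain that ends in a wrong answer. Every CoT has $L-1$ edges, so the proportionality holds.

(b) Let $Z_v$ be the total weight of paths from $v$ to $a$. The Doob transform $\pi(v,v')=u(v,v')Z_{v'}/Z_v$ has the required law. ∎

**Lemma E.2 (Pass rate).** For any sampling law $\pi$, Markov or not, let $U=\sum_{o\text{ valid}}p(o)\min\{1,N\pi(o)\}$. Then $U/3\le\operatorname{Pass}_N(\pi)\le U$.

*Proof.* If the distinct valid samples have total $p$-mass $t\le1$, the conditional success probability lies between $1-\mathrm e^{-t}\ge(1-1/\mathrm e)t$ and $t$. A given CoT appears among the samples with probability between $(1-1/\mathrm e)\min\{1,N\pi(o)\}$ and $\min\{1,N\pi(o)\}$. Finally, $(1-1/\mathrm e)^2>1/3$. ∎

**Lemma E.3 (Entropy estimates).** For a nonnegative vector $x$ with sum $|x|$, let $\Phi(x)=\sum_ix_i\log(|x|/x_i)$. Let $\phi(s,t)=\Phi((s,t))$ and $\psi(t)=t\log(\mathrm e/t)$.

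(a) The concatenation of $x$ and $y$ has entropy $\Phi(x)+\Phi(y)+\phi(|x|,|y|)$.

(b) The function $\phi$ is nondecreasing and subadditive in each argument, and $\phi(s,t)\le2\sqrt{st}$.

(c) If $s+t\le1$, then $\phi(s,t)\le\psi(t)$. If $|x|+|y|\le1$, then $\Phi(x+y)\le\Phi(x)+\sum_i\psi(y_i)$.

(d) For at most $K$ nonnegative numbers $t_i$ with sum at most $m$, we have $\sum_i\psi(t_i)\le m\log K+2$.

*Proof.* Part (a) is the chain rule.

For (b), $\phi$ is nondecreasing and concave in each argument, and vanishes when that argument is zero. The last inequality is the bound $H(t,1-t)\le2\sqrt{t(1-t)}$ for binary entropy in bits (Lin, 1991), rescaled.

For (c), use $t\log\frac{s+t}t\le t\log\frac1t$ and $s\log(1+t/s)\le t\log\mathrm e$. Splitting coordinates does not decrease entropy, so

$$\Phi(x+y)\le\Phi(x)+\Phi(y)+\psi(|y|)=\Phi(x)+\sum_i\psi(y_i).$$

For (d), sum the tangent-line bound $\psi(t)\le t\log K+(\log\mathrm e)/K$. ∎
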